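# LOWER BOUNDS FOR THE LINEAR COMPLEMENTARITY PROBLEM OF SYMMETRIC ORIENTED MATROIDS WITH ONE OR TWO NEGATIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

Todd proved a duality theorem for the linear complementarity problem of symmetric, positive semidefinite oriented matroids. Klafszky and Terlaky reproved it by a criss-cross method, whose last basic tableau either displays a solution or proves that there is none.

Here the price of relaxing semidefiniteness is examined. The instances are single element extensions, not necessarily representable, of the oriented matroid of a fixed and known real symmetric matrix of order $n$. With one negative eigenvalue, a proof of unsolvability may need $\Omega(2^{n/2}/n^2)$ tableaux. With two negative eigenvalues there is a nonnegative matrix for which every extension has a solution, but finding one takes $2^{\Omega(n)}$ tableaux in the worst case, even for randomized algorithms. For the same matrix $O(n^3)$ tableaux suffice if the extension is given by a real vector.

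## 1. Introduction

Complementarity and quadratic programming were carried over to oriented matroids (OM) by Todd [17, 18]. Symmetry and definiteness in this setting are due to Morris and Todd [14]. Klafszky and Terlaky [11] solved the symmetric, positive semidefinite linear complementarity problem (LCP) by a criss-cross method which reads only the signs of basic tableaux. It is natural to ask how much of this theory survives when a few negative eigenvalues are admitted.

For real data there are conditional hardness results. Global minimization of a quadratic program with one negative eigenvalue is NP-hard [15]. Finding a Karush–Kuhn–Tucker point is CLS-complete when the number of negative eigenvalues is unrestricted [7].

Unconditional bounds are known for other oracles. Hirsch, Papadimitriou and Vavasis [9] proved exponential bounds for Brouwer fixed points. Baligács, Disser and Mosis [2] recently proved the bound $n^{\Omega(\log n)}$ for unique sink orientations. The definite OM problem reduces to these orientations (see [5]), but this does not transfer the bound to OMs. No published superpolynomial bound for all algorithms for the LCP of symmetric OMs is known to the author.

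Two exponential bounds are proved here. They hold even if an algorithm may jump to any base, complementary or not.

- With one negative eigenvalue, no duality theorem can certify unsolvability by polynomially many tableaux.
- With two negative eigenvalues, the search is exponentially hard even in a class where a solution always exists.

No lower bound is claimed for the semidefinite case itself.

Several ingredients are borrowed. The approximation of $x^2$ by iterated tent maps is Yarotsky's [19], and its form as a linear program appears in [3]. Parametric linear programs with a feedback of low rank were used for bimatrix games by Adsul et al. [1] and, together with two-dimensional fixed point problems, by Mehta [13]. Hiding a local change from an oracle is a standard argument for matroids [10]. The main step here is to show that the feedback may be nonlinear while the OM of the symmetric matrix stays the same.

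The second chapter contains the definitions, the Main Theorem and its two positive assertions. The extensions are constructed in the third chapter. In the fourth chapter the case of two negative eigenvalues is treated, and then the construction is modified for one.

**Oriented matroids, basic facts.** The terminology of [11] is used, and the standard facts can be found in [4]. Signed sets are identified with sign vectors. An *oriented cycle* is a composition of oriented circuits, and it is orthogonal to every oriented cocircuit. For a base $B$ and $f\notin B$, the oriented circuit in $B\cup\{f\}$ which is positive at $f$ is denoted by $C(B,f)$.

An *extension* of $M$ is an OM $\hat M$ of the same rank with $\hat M\setminus e=M$. It assigns to every oriented cocircuit $Y$ of $M$ the sign $\sigma(Y)$ for which $(Y,\sigma(Y))$ is an oriented cocircuit of $\hat M$.

**Theorem 1.1** (Las Vergnas [12], see [4, Theorem 7.1.8]). *Let $\sigma$ assign signs $+,-,0$ to the oriented cocircuits of $M$, with $\sigma(-Y)=-\sigma(Y)$. Then $\sigma$ comes from an extension of $M$ if and only if it does so on every minor of rank two consisting of three pairwise independent elements.*

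Vector norms are Euclidean, matrix norms are spectral, and $\mathbf 1$ is the all-one vector.

## 2. Symmetry and negative eigenvalues

Let $E=S\cup T$, where $S=\{s_1,\dots,s_n\}$ and $T=\{t_1,\dots,t_n\}$. In a vector $v=(w,z)\in\mathbb R^E$ the coordinate $w_i$ belongs to $s_i$ and $z_i$ belongs to $t_i$. A set is *complementary* if it contains no pair $\{s_i,t_i\}$. A vector is complementary if its support is.

**Definition 2.1.** For a real $n\times n$ matrix $Q$, let $M(Q)$ be the OM whose oriented cycles are the sign vectors of the solutions of $w=Qz$. For $q\in\mathbb R^n$, the *linear extension* $M(Q,q)$ is defined in the same way by $w=Qz+\tau q$, where $\tau$ belongs to $e$.

The OM $M(Q)$ has rank $n$, and it is determined by the signs of the minors of $Q$. If $Q$ is symmetric, then $M(Q)$ is symmetric in the sense of [11, 14]. It is then positive semidefinite exactly when $Q$ has no negative eigenvalue.

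**Problem OM—LCP.** Given an extension $\hat M$ of $M(Q)$, find a *solution*, that is, a nonnegative complementary oriented circuit containing $e$.

**Definition 2.2.** The matrix $Q$ is known, and $\hat M$ is accessible through queries. A *query* names an $n$-element subset of $E\cup\{e\}$. The answer tells whether it is a base and, if it is, gives all the signs of its basic tableau. Other computation is free.

For symmetric positive semidefinite $Q$, the answer to one suitable query proves solvability or unsolvability [11].

**Main Theorem.** *Let $m\ge 7$.*

(a) *For $n=2m+2$ there are a rational symmetric matrix $Q$ of order $n$ with exactly one negative eigenvalue, and a vector $q$, with the following property. The extension $M(Q,q)$ has no solution, but for every set of fewer than $2^{n/2}/(320n^2)$ queries some solvable extension of $M(Q)$ gives the same answers.*

(b) *For $n=6m+3$ there is a rational symmetric matrix $Q$ of order $n$ with nonnegative entries, positive diagonal and exactly two negative eigenvalues, such that:*

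- (b1) *every extension of $M(Q)$ has a solution;*
- (b2) *for linear extensions a solution can be found with $O(n^3)$ queries;*
- (b3) *for arbitrary extensions every deterministic algorithm needs $\Omega(2^{n/6}/n^2)$ queries in the worst case, and every randomized algorithm with success probability at least $2/3$ needs $\Omega(2^{n/12}/n^2)$.*

Assertions (b1) and (b2) depend only on the signs of the entries of $Q$, so they are proved first. The next proof is Lemke's argument, whose OM form is due to Todd [17].

**Lemma 2.3.** *If $Q$ is nonnegative with positive diagonal, then every extension of $M(Q)$ has a complementary base $B\subset E$ with $C(B,e)\ge0$.*

**Proof.** Add the lexicographic extension $d=[s_1^-,\dots,s_n^-]$, and then $e'=[e^+,s_1^+,\dots,s_n^+]$. The restriction to $E\cup\{d\}$ is $M(Q,q_0)$ for a positive vector $q_0$. If $w=Qz+\tau q_0$ with $z,\tau\ge0$, then $z_i>0$ implies $w_i>0$. Hence $S\cup\{d\}$ is the only nonnegative complementary circuit of this restriction.

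Call a base $B\subset E\cup\{d\}$ feasible if $C(B,e')\ge0$. The element $e'$ is in general position, and an OM of rank $n$ on $n+2$ elements is representable. So two facts of nondegenerate linear programming hold:

- The positive circuit $S\cup\{d\}$ contains exactly one feasible base $B_0$.
- If $B$ is feasible and $f\in (E\cup\{d\})\setminus B$, then $B\cup\{f\}$ contains exactly one other feasible base, unless $C(B,f)\ge0$, in which case it contains none.

Form a graph on the complementary feasible bases. Two of them are joined if their union is complementary, contains $d$ and has $n+1$ elements. If $B_0\neq S$, then $B_0$ has degree one and every other node containing $d$ has degree two. So in every case some node $B$ does not contain $d$. On $B$ the circuit $C(B,e')$ agrees with $C(B,e)$ wherever the latter is nonzero. Hence $C(B,e)\ge0$. ∎

**Lemma 2.4.** *For such a matrix $Q$, a solution of a linear extension can be found with $O(n^3)$ queries.*

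**Proof.** The circuits $C(B,e)$ of $M(Q,q)$ are given by the signs of at most $n4^n$ linear forms in $q$. These forms have $2^{O(n^2)}$ sign patterns. Let $R$ contain one vector for each pattern.

By the centerpoint theorem [16] there is a point $\bar q$ such that every closed halfspace containing it contains at least $|R|/(n+1)$ points of $R$. Query the base which Lemma 2.3 gives for $M(Q,\bar q)$. Either a solution is found, or the answer shows a form $\ell$ with $\ell(q)<0\le\ell(\bar q)$. In the second case remove the points with $\ell\ge0$ from $R$ and repeat. The representative of $q$ is never removed, so there are $O(n^3)$ rounds. ∎

For the lower bounds it is convenient to replace tableaux by single circuits.

**Lemma 2.5.** *Let $n\ge2$. For every query there are at most $2n^2$ bases $B\subset E$, not depending on the extension, whose circuits $C(B,e)$ determine the answer.*

**Proof.** Fix a chirotope $\chi$ of $M(Q)$ and continue it to $\hat M$. The answer is determined by the values of $\chi$ on the queried set and on the $n(n+1)$ sets obtained from it by one exchange. Only the values on sets $D\cup\{e\}$ with $D$ independent are unknown. Complete such a $D$ to a base $B=D\cup\{f\}\subset E$. Then $\chi(D,e)$ is determined by $\chi(D,f)$ and the sign of $C(B,e)$ at $f$. ∎

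## 3. Nonlinear extensions

**Definition 3.1.** Let $U$ be an $n\times k$ matrix. The matrix $Q$ is *stable along $U$* if $M(Q+UHU^{\top})=M(Q)$ for every $k\times k$ matrix $H$, symmetric or not, with $\|H\|\le 1/2$.

**Theorem 3.2.** *Let $Q$ be stable along $U$ and let $q\in\mathbb R^n$. Let $p:\mathbb R^k\to\mathbb R^k$ have Lipschitz constant $1/4$ and satisfy $\|p(x)\|\le\delta$ for all $x$. Put*
$$V_p=\{(w,z)\mid w=Qz+q+U\,p(U^{\top}z)\}.$$

(a) *For every base $B$ of $M(Q)$ exactly one point $v_B\in V_p$ vanishes outside $B$. It is determined by the values of $p$ on a ball of radius $2\delta$, whose center $x_B$ does not depend on $p$.*

(b) *There is an extension $\hat M_p$ of $M(Q)$ with $C(B,e)=(\operatorname{sign}v_B,+)$ for all bases $B\subset E$.*

(c) *$\hat M_p$ has a solution if and only if $V_p$ has a nonnegative complementary point. Every solution has the form $(\operatorname{sign}v_B,+)$.*

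**Proof.** (a) Prescribe values $\xi$ for the coordinates outside $B$. For every $\pi\in\mathbb R^k$ the system $w=Qz+q+U\pi$ has exactly one solution with these values. For this solution $U^{\top}z=x(\xi)+L\pi$, where $x(\xi)$ is affine in $\xi$ and the matrix $L$ does not depend on $\xi$.

We claim that $\|L\|<2$. Otherwise $\|L\pi\|\ge2\|\pi\|>0$ for some $\pi$, and so $\pi=HL\pi$ for a matrix $H$ with $\|H\|\le1/2$. The solution of $w=Qz+U\pi$ supported in $B$ has $U^{\top}z=L\pi\neq0$. It therefore is a nonzero solution of $w=(Q+UHU^{\top})z$. By stability $B$ contains a nonzero cycle of $M(Q)$, which is impossible.

Thus $\pi\mapsto p(x(\xi)+L\pi)$ is a contraction with values in the ball $\|\pi\|\le\delta$. Its fixed point gives the unique point of $V_p$ with the prescribed values, and this point depends continuously on $\xi$. Taking $\xi=0$ and $x_B=x(0)$ proves (a).

(b) Let $v,v'\in V_p$, and put $x=U^{\top}z$, $x'=U^{\top}z'$. Then $p(x)-p(x')=H(x-x')$ for some $H$ with $\|H\|\le1/4$. By stability,
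$$\operatorname{sign}(v-v')\ \text{ is an oriented cycle of } M(Q).\tag{1}$$

For an oriented cocircuit $Y$ choose a base $B$ which meets its support in a single element $f$, and put
$$\sigma(Y)=-Y_f\operatorname{sign}(v_B)_f .$$
Let $(B',f')$ be another choice. By (1), the sign vector of $v_B-v_{B'}$ is orthogonal to $Y$, and the two supports meet at most in $f$ and $f'$. If $f=f'$, this forces $(v_B)_f=(v_{B'})_f$. If $f\ne f'$, it forces $Y_f(v_B)_f$ and $Y_{f'}(v_{B'})_{f'}$ to have the same sign. So $\sigma$ is well defined, and $\sigma(-Y)=-\sigma(Y)$.

Consider a minor as in Theorem 1.1. It is obtained by contracting an independent set $D$ of size $n-2$ and keeping three elements $f_1,f_2,f_3$, any two of which complete $D$ to a base. The set $D\cup\{f_1,f_2,f_3\}$ contains a unique pair $\pm C$ of oriented circuits. The sign $C_j$ of $C$ at $f_j$ is nonzero.

Let $v^i$ be the point $v_B$ of the base which omits $f_i$, and put $r_i=C_1\,(v^i)_{f_1}$. By (1), $\operatorname{sign}(v^i-v^j)=\operatorname{sign}(r_i-r_j)\,C$. Since $v^j$ vanishes at $f_j$,
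$$\operatorname{sign}(v^i)_{f_j}=C_j\operatorname{sign}(r_i-r_j).$$
The same signs occur in the fundamental circuits of $e$ in the extension of the minor whose cycles are the sign vectors of
$$\big(C_1(r-\tau r_1),\ C_2(r-\tau r_2),\ C_3(r-\tau r_3),\ \tau\big),\qquad r,\tau\in\mathbb R .$$
So $\sigma$ comes from an extension on every such minor, and Theorem 1.1 gives $\hat M_p$. Orthogonality of $C(B,e)$ to the fundamental cocircuits of $B$ gives $C(B,e)=(\operatorname{sign}v_B,+)$.

(c) Every circuit which is positive at $e$ equals $C(B,e)$ for some base $B\subset E$. This proves the last statement and one implication.

Conversely, take a nonnegative complementary $v\in V_p$ with minimal support, and suppose that the support is dependent. Complete a maximal independent subset of it to a base $B$, and take an element $f$ of the support outside $B$. Then $C(B,f)$ lies in the support of $v$.

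Decrease $v_f$ continuously, staying in $V_p$ and keeping the other coordinates outside $B$ fixed. By (1), only the coordinates in $C(B,f)$ change. When the first of them reaches zero, minimality is contradicted. Hence the support is independent, and $v=v_B$ for some base $B$. ∎

The next lemma supplies stable matrices.

**Lemma 3.3.** *Let $P$ be a square matrix and $u$ a column vector of the same order. Let $\tilde P$ and $U$ be block diagonal, with $k$ blocks equal to $P$ and to $u$, respectively. Let $G$ be a $k\times k$ matrix all of whose square submatrices have least singular value greater than $1/2$. Then $K\tilde P+UGU^{\top}$ is stable along $U$ for all sufficiently large $K$.*

**Proof.** Put $G'=G+H$. On the ball $\|H\|\le1/2$ every minor of $G'$ has constant sign, and its absolute value is bounded above and bounded away from zero. For row and column sets $I,J$ of equal size,
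$$\det(K\tilde P+UG'U^{\top})[I,J]=\sum_{|\alpha|=|\beta|}(-1)^{|\alpha|}K^{|I|-|\alpha|}\det G'[\alpha,\beta]\,
\det\begin{pmatrix}\tilde P[I,J]&U[I,\alpha]\\ U[J,\beta]^{\top}&0\end{pmatrix},$$
where $\alpha,\beta\subset\{1,\dots,k\}$. For invertible $\tilde P[I,J]$ this follows from the Schur and Cauchy–Binet formulas, and in general it follows by continuity.

After a permutation, the last matrix splits into $k$ diagonal blocks. Its determinant is nonzero exactly when all these blocks are square and nonsingular. Let $I_i,J_i$ be the parts of $I,J$ in block $i$.

- If $|I_i|\ne|J_i|$, then at most one choice of the memberships of $i$ in $\alpha$ and $\beta$ makes the block square.
- If $|I_i|=|J_i|$, then $i$ must belong to both sets or to neither.

The choices for different blocks are independent. So, unless all the terms vanish, there is a unique nonzero term with least $|\alpha|$. For large $K$ it determines the sign of the sum, uniformly in $H$. ∎

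Now $P$ and $u$ are chosen. Put $\varepsilon=2^{-m}$ and write
$$z=(a_1,\dots,a_m,b_1,\dots,b_m,y_m)\in\mathbb R^{2m+1}.$$
Define linear forms $y_{m-1},\dots,y_0$, a matrix $A$ and vectors $u,c$ by
$$y_{i-1}=a_i+\frac{y_i}{2},\qquad (Az)_i=a_i+b_i+y_i\qquad(i=1,\dots,m),$$
$$u^{\top}z=y_0,\qquad c^{\top}z=\frac12\Big(y_0-\sum_{i=1}^m4^{-i}y_i\Big).$$
Both $A$ and $u$ are nonnegative, and $A$ has no zero column. Put $P=A^{\top}A$. For a real number $r$, let $[r]$ denote the nearest point of $[0,1]$.

**Lemma 3.4.** *Let $K\ge144/\varepsilon^2$ and $\gamma\ge-3$. The vectors $z$ satisfying*
$$z\ge0,\qquad w=KA^{\top}(Az-\mathbf 1)+c+\gamma u\ge0,\qquad w^{\top}z=0\tag{2}$$
*form a nonempty convex set, bounded uniformly in $\gamma$. Each of them satisfies*
$$\big|u^{\top}z-[-\gamma]\big|\le\varepsilon .$$

**Proof.** Let $g(y)=y-y^2$ and $\Lambda(y)=2\min(y,1-y)$. On $[0,1]$ we have $4g(y)=\Lambda(y)+g(\Lambda(y))$, and $y+g(y)$ is increasing.

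If $z\ge0$ and $Az\le\mathbf 1$, then all $y_i$ lie in $[0,1]$ and $y_i\le\Lambda(y_{i-1})$. Hence $4g(y_{i-1})\ge y_i+g(y_i)$. Summing with weights $4^{-i}$ gives
$$2c^{\top}z\ \ge\ y_0^2+\varepsilon^2g(y_m)\ \ge\ y_0^2.\tag{3}$$
For any $y_0\in[0,1]$, the choice $y_i=\Lambda(y_{i-1})$ defines a vector $z\ge0$ with $Az=\mathbf 1$. For this vector the first inequality in (3) is an equality, so $2c^{\top}z\le y_0^2+\varepsilon^2/4$.

The solutions of (2) are the minimizers over $z\ge 0$ of
$$\Phi(z)=\tfrac K2\|Az-\mathbf 1\|^2+(c+\gamma u)^{\top}z.$$
This function is convex and coercive on the orthant, so the solution set is nonempty and convex. The function $\varphi(y)=y^2/2+\gamma y$ is minimized over $[0,1]$ at $y^*=[-\gamma]$. By the previous paragraph, $\min\Phi\le\varphi(y^*)+\varepsilon^2/8$.

Let $z$ be a minimizer. Put $\rho=\max_i|(Az)_i-1|$ and $y'=u^{\top}z/(1+\rho)$. Inequality (3) applies to $z/(1+\rho)$, and $\varphi(y')\ge-3$. Therefore
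$$\Phi(z)\ \ge\ \tfrac K2\rho^2+(1+\rho)\varphi(y')\ \ge\ \tfrac K2\rho^2-3\rho+\varphi(y^*)+\tfrac12(y'-y^*)^2 .$$
Since $K\rho^2/4-3\rho\ge-9/K\ge-\varepsilon^2/16$, we obtain
$$\tfrac K4\rho^2+\tfrac12(y'-y^*)^2\le\tfrac3{16}\varepsilon^2 .$$
Thus $|y'-y^*|<2\varepsilon/3$ and $|u^{\top}z-y'|\le\rho<\varepsilon/3$. The bound on $\rho$ also bounds $z$. ∎

From now on $K$ is an integer large enough for Lemmas 3.3 and 3.4. It depends on $m$, but not on $p$.

## 4. The lower bounds

### 4.1. Two negative eigenvalues

Take $k=3$, so that $n=6m+3$, and put
$$G=\begin{pmatrix}1&2&2\\2&1&2\\2&2&1\end{pmatrix},\qquad Q=K\tilde P+UGU^{\top}.$$
Let each of the three blocks of $q$ be $c-KA^{\top}\mathbf 1-u$.

The least singular value of a square submatrix of $G$ is $1$, $2$ or $(\sqrt{17}-3)/2$. All these exceed $1/2$, so $Q$ is stable along $U$. It is also nonnegative with positive diagonal, so (b1) and (b2) hold.

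The eigenvalues of $G$ are $5,-1,-1$, and $\tilde P$ is positive semidefinite. Hence $Q$ has at most two negative eigenvalues. The vector with $a_1=1$, $b_1=-1$ and all other entries zero satisfies $Az=0$ and $u^{\top}z=1$. So the quadratic form of $G$ is a restriction of that of $Q$, and there are exactly two.

The extensions will encode Sperner colorings. Consider the triangle
$$\Delta=\{x\in\mathbb R^3\mid x\ge0,\ x_1+x_2+x_3=1/2\},$$
and put $h=64\varepsilon$. The lines $x_i\in h\mathbb Z$ cut $\Delta$ into triangular cells, with $N=2^{m-7}$ segments on each side. A *Sperner coloring* gives every grid point $x$ a color $i$ with $x_i>0$. By Sperner's lemma, some cell has vertices of all three colors.

**Theorem 4.1** (Crescenzi and Silvestri [6]; Friedl, Ivanyos, Santha and Verhoeven [8]). *To find such a cell, a deterministic algorithm must ask for $\Omega(N)$ colors in the worst case. A randomized algorithm with success probability at least $2/3$ must ask for $\Omega(\sqrt N)$.*

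Given a coloring, let $p$ be $7\varepsilon$ times the $i$-th unit vector at every grid point of color $i$. Interpolate linearly on the cells. For general $x\in\mathbb R^3$ put $p(x)=p(\bar x)$, where $\bar x$ is the nearest point of $\Delta$.

Then $p\ge0$ and $p_1+p_2+p_3=7\varepsilon$. The barycentric coordinates of a cell have the form $\text{const}\pm x_i/h$, and the projection onto $\Delta$ is nonexpansive. So $p$ has Lipschitz constant at most $7\sqrt3/64<1/4$. Theorem 3.2 applies with $\delta=7\varepsilon$.

**Lemma 4.2.** *Let $(w,z)\in V_p$ be nonnegative and complementary, and let $x=U^{\top}z$. Then $\bar x$ lies in a cell with all three colors.*

**Proof.** Put $\kappa=x_1+x_2+x_3$ and $\psi_i=2\kappa-1+p_i(x)$. Block $i$ of $(w,z)$ satisfies (2) with
$$\gamma=(Gx)_i-1+p_i(x)=\psi_i-x_i .$$
Since $x\ge0$, we have $\gamma\ge-1$. By Lemma 3.4,
$$\big|x_i-[x_i-\psi_i]\big|\le\varepsilon\qquad(i=1,2,3).$$
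If $\psi_i<-\varepsilon$, this forces $x_i\ge1-\varepsilon$. But then $\psi_i>0$, a contradiction. If $\psi_i>\varepsilon$, it forces $x_i\le\varepsilon$. Thus
$$\psi_j\ge-\varepsilon\ \text{ for all } j,\qquad \psi_i\le\varepsilon\ \text{ whenever } x_i>\varepsilon .\tag{4}$$

The first inequality gives $2\kappa\ge1-8\varepsilon$. So some $x_i$ exceeds $\varepsilon$, and the second inequality gives $2\kappa\le1+\varepsilon$. Comparison with the point $x/(2\kappa)\in\Delta$ shows that $\|x-\bar x\|\le|\kappa-1/2|\le4\varepsilon$.

Choose $i$ with $p_i(x)\ge7\varepsilon/3$. The vertices of color $i$ carry at least one third of the barycentric weight of $\bar x$, and their $i$-th coordinate is at least $h$. Hence $x_i\ge h/3-4\varepsilon>\varepsilon$. By (4), for every $j$,
$$p_j(x)=p_i(x)+\psi_j-\psi_i\ \ge\ 7\varepsilon/3-2\varepsilon>0 .$$
So every color occurs in the cell of $\bar x$. ∎

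**Proof of the Main Theorem (b3).** The point $v_B$ depends only on the values of $p$ within distance $14\varepsilon$ of the known point $x_B$. These values depend only on grid points which differ from $\bar x_B$ by at most $h+14\varepsilon<3h/2$ in each coordinate. There are at most nine such grid points.

By Lemma 2.5, a query to $\hat M_p$ can therefore be answered by asking for at most $18n^2$ colors. A solution of $\hat M_p$ equals $C(B,e)$, where $B\subset E$ is any base containing its support in $E$. Nine more colors determine $v_B$, and Lemma 4.2 gives a cell with all three colors.

An algorithm making $\nu$ queries thus solves the Sperner problem with at most $18n^2\nu+9$ colors. Since $N=2^{(n-3)/6-7}$, Theorem 4.1 gives both bounds. ∎

### 4.2. Modification: one negative eigenvalue

Take one block and one further variable $\zeta$ with partner $\omega$, so that $n=2m+2$. Put
$$U=\begin{pmatrix}u\\1\end{pmatrix},\qquad Q=K\begin{pmatrix}P&0\\0&0\end{pmatrix}-UU^{\top},\qquad q'=\begin{pmatrix}c-KA^{\top}\mathbf 1\\1\end{pmatrix}.$$
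The matrix $Q$ is a positive semidefinite matrix minus a matrix of rank one, and its last diagonal entry is $-1$. So it has exactly one negative eigenvalue. It is stable along $U$ by Lemma 3.3 with $k=1$ and $G=(-1)$.

With $q'$ in the role of $q$, the set $V_p$ is described by
$$w=KA^{\top}(Az-\mathbf 1)+c+\gamma u,\qquad \omega=1+\gamma,$$
where $x=u^{\top}z+\zeta$ and $\gamma=p(x)-x$. For $0\le\theta\le1/2$ put
$$p^*(x)=-2\varepsilon,\qquad p^\theta(x)=\max\{-2\varepsilon,\ 2\varepsilon-|x-\theta|/4\}.$$
Theorem 3.2 applies to these functions with $\delta=2\varepsilon$. The constant function $p^*$ gives the linear extension $M(Q,q)$ with $q=q'-2\varepsilon U$.

**Lemma 4.3.** *The extension given by $p^*$ has no solution. Each extension given by $p^\theta$ has a solution.*

**Proof.** We use Theorem 3.2(c). Suppose that $V_{p^*}$ has a nonnegative complementary point. From $\omega\ge0$ we get $-\gamma=x+2\varepsilon\in[0,1]$. Lemma 3.4 gives $u^{\top}z\ge x+\varepsilon$, which contradicts $\zeta\ge0$.

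For $p^\theta$, consider the pairs $(\lambda,z)$ such that $\theta\le\lambda\le1$ and $z$ solves (2) with $\gamma=-\lambda$. They form a compact set which projects onto $[\theta,1]$ with convex fibres. Hence this set is connected.

On this set $x=u^{\top}z$ satisfies $|x-\lambda|\le\varepsilon$. So the continuous function $x-\lambda-p^\theta(x)$ is at most $-3\varepsilon/4$ when $\lambda=\theta$, and at least $\varepsilon$ when $\lambda=1$. At a zero of this function, the choice $\zeta=0$, $\omega=1-\lambda$ gives a nonnegative complementary point of $V_{p^\theta}$. ∎

**Proof of the Main Theorem (a).** Let $\theta$ run through the multiples of $40\varepsilon$ in $[0,1/2]$. There are at least $2^m/80$ of them.

The functions $p^\theta$ and $p^*$ differ only where $|x-\theta|<16\varepsilon$. By Theorem 3.2(a), they give the same circuit $C(B,e)$ unless $|x_B-\theta|<20\varepsilon$. Each base $B$ therefore distinguishes at most one $p^\theta$ from $p^*$.

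By Lemma 2.5, the answers to fewer than
$$\frac{2^m}{160n^2}=\frac{2^{n/2}}{320n^2}$$
queries are determined by fewer than $2^m/80$ such circuits. Hence some $p^\theta$ gives the same answers as $p^*$. Lemma 4.3 completes the proof. ∎

Two cases are not decided here. One is the number of tableaux needed to find a solution with exactly one negative eigenvalue, when every extension is solvable. The other is the number needed in the semidefinite case of [11].
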